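\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pfend}{\hfill$\blacksquare$}
\renewcommand{\hat}{\widehat}

\title{A Short Proof of Concentration for the Adaptive Robust Pre-Averaging Volatility Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating a large volatility matrix from high-frequency data requires an exponential deviation bound for each entry.
Shin, Kim, and Fan proved such a bound for their adaptive robust pre-averaging realized volatility (ARP) estimator, allowing price jumps, asynchronous trading, and noise with only $2\alpha$ moments, $\alpha>1$.
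Their proof uses separate concentration arguments for the truncated sum, the random volatility, and the jumps, and then treats the bias correction anew.
We derive the same theorem from a single exponential moment bound for one pre-averaging window.
Each window is centered at its own pathwise covariation, the jumps are absorbed into the same bound, and the bias correction is the case of a window of length two.
The proof needs no Azuma--Hoeffding, Rosenthal, or Burkholder--Davis--Gundy inequality and no Poisson tail bound.
A brief proof of the matching lower bounds is included.
\end{abstract}

\section{Introduction}

Intraday prices are the main source of information about daily volatility, but they are recorded with microstructural noise.
Estimators of integrated volatility that tolerate this noise include two-scale realized volatility \citep{zhang2005}, realized kernels \citep{bn2008}, pre-averaging \citep{jacod2009,christensen2010}, and quasi-maximum likelihood \citep{afx2010}.
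When there are many assets, the entrywise estimates are regularized by thresholding \citep{wang2010} or by the principal orthogonal complement thresholding (POET) method \citep{fan2013}.
The theory of these procedures starts from an exponential deviation bound for every entry.

Heavy tails destroy such bounds for ordinary averages.
For independent data, truncation restores them \citep{catoni2012,bubeck2013,minsker2018}.
\citet{fan2018} brought this approach to pre-averaged returns with four moments.
\citet{skf}, henceforth SKF, allowed asset $i$ to have only $2\alpha_i$ moments, where $\alpha_i>1$.
Their main theorem states that, with probability at least $1-2\delta$, the $(i,j)$ entry of the adaptive robust pre-averaging realized volatility (ARP) estimator has an error of order at most
\[
(n^{-1/2}\log\delta^{-1})^{(\alpha_{ij}-1)/\alpha_{ij}},
\qquad \alpha_{ij}=2\wedge\frac{2\alpha_i\alpha_j}{\alpha_i+\alpha_j}.
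\]
It is given in two parts, as their Theorems 1 and 3.\footnote{We use the numbering of the version of SKF whose model includes compensated small jumps.}

The proof in SKF is the only one we know.
It first bounds high conditional moments by the Burkholder--Davis--Gundy and Rosenthal inequalities.
A Chernoff argument then compares the truncated sum with a sum of conditional means.
These means are not the target, so the Azuma--Hoeffding inequality is applied to about $K_n^2$ further martingales, where $K_n$ is the bandwidth, and a union bound is taken.
A third tail bound controls the number of large jumps.
Finally, the Chernoff and jump arguments are repeated for the bias correction.

In this paper, we prove both parts with one Chernoff bound, for the same estimator, tuning parameters, and range of $\delta$.
Three observations make this possible.
First, the centering in a Chernoff bound need not be known at the start of the window; it is enough that it is bounded and known at the end.
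We therefore center each window at its pathwise covariation.
These centers add up to the target on every path, up to a small error, so the second concentration argument disappears.
Second, both kinds of jumps fit into the bound for one window.
Large jumps cost only the probability that the window contains one, and a pointwise inequality shows that small jumps cost only their variance.
Third, the bias correction is itself a pre-averaging statistic, with bandwidth two.

Several ingredients are borrowed.
The estimator, the harmonic mean exponent, and the cutoff between small and large jumps are those of SKF.
Balancing the bias and the variance of a truncated variable is the method of \citet{bubeck2013}, and viewing a pre-averaged return as a stochastic integral is standard \citep{jacod2009}.
We handle overlapping windows by the averaging device of \citet{hoeffding1963}, which SKF also use in the form of H\"older's inequality; see also \citet{janson2004}.
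Charging a rare contamination to a one-step exponential moment is an idea from \citet[Lemma~3]{wang2023}.

Sections \ref{sec2} and \ref{sec3} recall the model and the estimator.
Section \ref{sec4} states the results, Section \ref{sec5} gives their consequence for large matrices, and Section \ref{sec6} concludes.
The Appendix contains the proofs, which use no result of SKF.

\section{The model setup}\label{sec2}

Throughout, $C$ is a positive constant that may change from line to line.
It may depend on the tail indices, the weight function, and the constants in the hypotheses, but not on $n$, $p$, $\delta$, or the sample path.
The symbols $O(\cdot)$ and $\asymp$ refer to constants of the same kind.

On a space with a filtration $(\FF_t)_{0\le t\le1}$ satisfying the usual conditions, the log-price of asset $i=1,\ldots,p$ is $X_i=X_i^c+J_i$, where
\begin{equation}\label{model}
\begin{aligned}
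dX_i^c(t)&=\mu_i(t)\,dt+\{\boldsymbol\sigma^\top(t)\,d\mathbf W_t\}_i,\\
J_i(t)&=\int_0^t\!\int_{|x|>1}x\,N_i(dx,ds)+\int_0^t\!\int_{|x|\le1}x\,\widetilde N_i(dx,ds).
\end{aligned}
\end{equation}
Relative to $(\FF_t)$, $\mathbf W$ is a standard multivariate Brownian motion and $N_i$ is a Poisson random measure with intensity $I_i(dx)\,ds$.
Its compensated version is $\widetilde N_i$.
With $(\gamma_{ij}(t))=\boldsymbol\sigma^\top(t)\boldsymbol\sigma(t)$, the target is the random variable
\[
\Gamma_{ij}=\int_0^1\gamma_{ij}(t)\,dt .
\]

The assets are synchronized along generalized sampling times $0=\tau_0<\cdots<\tau_n=1$ \citep{afx2010}.
That is, one trading time $\tau_{i,k}\in(\tau_{k-1},\tau_k]$ is retained for each asset and each $k$, and the data are
\begin{equation}\label{obs}
Y_i(\tau_{i,k})=X_i(\tau_{i,k})+\epsilon_i(\tau_{i,k}),\qquad k=1,\ldots,n .
\end{equation}
The noises of each asset are i.i.d.\ and centered.
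A superscript $c$ on a statistic means that it is computed with $X^c$ in place of $X$.

\section{The adaptive robust pre-averaging estimator}\label{sec3}

Let $g$ be a Lipschitz function on $[0,1]$ with $g(0)=g(1)=0$ and $\int_0^1g^2>0$, and let $K_n\asymp n^{1/2}$ be an integer.
Then
\[
\phi=\frac1{K_n}\sum_{l=0}^{K_n-1}g^2\Big(\frac l{K_n}\Big)\asymp1,
\qquad
\zeta=\sum_{l=0}^{K_n-1}\Big\{g\Big(\frac l{K_n}\Big)-g\Big(\frac{l+1}{K_n}\Big)\Big\}^2=O(K_n^{-1}).
\]
Write $\Delta_kY_i=Y_i(\tau_{i,k+1})-Y_i(\tau_{i,k})$ and $Z_i(\tau_k)=\sum_{l=0}^{K_n-1}g(l/K_n)\Delta_{k+l}Y_i$, and set
\[
Q_{ij}(\tau_k)=\frac{n-K_n}{\phi K_n}Z_i(\tau_k)Z_j(\tau_k),
\qquad
Q_{\rho,ij}(\tau_k)=\frac12\,\Delta_kY_i\,\Delta_kY_j .
\]

For $1<\alpha\le2$, put $c_\alpha=\max\{(\alpha-1)/\alpha,\sqrt{(2-\alpha)/\alpha}\}$ and $t_\alpha=(\alpha c_\alpha)^{-1/(\alpha-1)}$.
The truncation function $\psi_\alpha$ is odd, equals $-\log(1-x+c_\alpha x^\alpha)$ on $[0,t_\alpha]$, and is constant on $[t_\alpha,\infty)$.
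It is bounded, and $\psi_\alpha(x)=x+O(|x|^\alpha)$ near zero.
Hence
\begin{equation}\label{psi}
|\psi_\alpha(x)|\le C,\qquad
|\psi_\alpha(x)-x|+\psi_\alpha^2(x)\le C\,(|x|\wedge|x|^\alpha)\qquad(x\in\mathbb R).
\end{equation}
We use nothing else about $\psi_\alpha$.

The ARP estimator is $\hat\Gamma_{ij}=\hat T_{ij}-\hat\rho_{ij}$, where
\begin{align*}
\hat T_{ij}&=\frac1{(n-K_n)\theta_{ij}}\sum_{k=1}^{n-K_n}\psi_{\alpha_{ij}}\{\theta_{ij}Q_{ij}(\tau_k)\},\\
\hat\rho_{ij}&=\frac{\zeta}{\phi K_n\theta_{\rho,ij}}\sum_{k=1}^{n-1}\psi_{\alpha_{ij}}\{\theta_{\rho,ij}Q_{\rho,ij}(\tau_k)\}.
\end{align*}
Let $\eta_{ij}$ be the covariance of simultaneous noises, and let $n_{ij}=\sum_{k=1}^n\one(\tau_{i,k}=\tau_{j,k})$.
The two statistics estimate
\[
T_{ij}=\Gamma_{ij}+\rho_{ij}\qquad\text{and}\qquad\rho_{ij}=\frac{\zeta}{\phi K_n}\,n_{ij}\eta_{ij}.
\]

\section{Theoretical properties of the ARP estimator}\label{sec4}

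We work under the hypotheses of SKF and keep their labels.

\begin{assumption}\label{as1}~
\begin{enumerate}
\item[(a)] Almost surely, $|\mu_i(t)|\le C$ and $\gamma_{ii}(t)\le C$ for all $i$ and $t$.
\item[(b)] The sampling times are independent of $\FF_1$ and the noises, and $\tau_k-\tau_{k-1}\le C/n$ for all $k$.
\item[(c)] For some $\alpha_1,\ldots,\alpha_p>1$, $\E|Q^c_{ii}(\tau_k)|^{\alpha_i}\le C$ for all $i$ and $1\le k\le n-K_n$.
\item[(d)] The noise vectors at distinct times are mutually independent, the noise process is independent of $\FF_1$, and $\E\{\epsilon_i(t)\epsilon_j(t)\}=\eta_{ij}$.
\item[(e)] Let $\pi\in[0,2)$ be the Blumenthal--Getoor index and $u_i=n^{(1-\alpha_i)/(4\alpha_i-2\alpha_i\pi)}$. For all $i$,
\[
I_i(|x|>u_i)\le C,\qquad
\int_{|x|\le u_i}x^2I_i(dx)\le Cu_i^{2-\pi}=Cn^{-(1-1/\alpha_i)/2}.
\]
\end{enumerate}
\end{assumption}

\begin{remark}
Part (e) is the jump condition in the form in which SKF use it.
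They print the first bound as $I_i(|x|>u_i)<\infty$ and read the second off the index $\pi$, and they apply both with constants free of $n$; see the derivations of their (A.15) and (A.11).
If $I_i$ does not vary with $n$, the first bound says that $I_i$ is finite, and the second is then automatic.
Remark \ref{cauchy} shows that the theorem is false without uniformity in $n$.
\end{remark}

The first result is Theorem 1 of SKF.
There, $S_{ij}$ is an average of certain positive constants free of $n$ and $p$; here it may be any number of order one.

\begin{thm}[Upper bound]\label{th1}
Assume \eqref{model}, \eqref{obs}, and Assumption \ref{as1}.
Let $n^c\le\delta^{-1}\le e^{n^{1/2}}$ for a constant $c>0$, let $S_{ij}\asymp1$, and set
\[
\theta_{ij}=\left\{\frac{K_n\log(3K_n^2\delta^{-1})}{(\alpha_{ij}-1)c_{\alpha_{ij}}S_{ij}(n-K_n)}\right\}^{1/\alpha_{ij}}.
\]
For all large $n$,
\begin{equation}\label{mainT}
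\Pr\Big\{|\hat T_{ij}-T_{ij}|\le C(n^{-1/2}\log\delta^{-1})^{(\alpha_{ij}-1)/\alpha_{ij}}\Big\}\ge1-\delta .
\end{equation}
\end{thm}

\begin{remark}\label{cauchy}
Every L\'evy measure satisfies $I_i(|x|>u_i)<\infty$ for each $n$, but this does not imply \eqref{mainT}.
Let $p=1$, let $X_1$ be a symmetric Cauchy process observed without noise at the times $k/n$, and take $\alpha_1=2$ and $\delta=1/n$.
Then $T_{11}=0$ and $\theta=\theta_{11}\asymp n^{-1/4}(\log n)^{1/2}$.
Each $Z_1(\tau_k)$ is Cauchy with scale of order $n^{-1/2}$, so $\Pr\{\theta Q_{11}(\tau_k)\ge1\}\asymp\theta^{1/2}n^{-1/4}$.
Therefore $\E\hat T_{11}\ge C^{-1}n^{-1/8}(\log n)^{-1/4}$.
Since $0\le\hat T_{11}\le C/\theta$, \eqref{mainT} would instead give $\E\hat T_{11}\le Cn^{-1/4}(\log n)^{1/2}$.
\end{remark}

The bias correction calls for the analogous moment bound on single returns.

\begin{assumption}\label{as2}
$\E|Q^c_{\rho,ii}(\tau_k)|^{\alpha_i}\le C$ for all $i$ and $1\le k\le n-1$.
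\end{assumption}

The next result is Theorem 3 of SKF.

\begin{thm}[Upper bound]\label{th2}
Add Assumption \ref{as2} to the hypotheses of Theorem \ref{th1}, let $S_{\rho,ij}\asymp1$, and set
\[
\theta_{\rho,ij}=\left\{\frac{\log(6\delta^{-1})}{(\alpha_{ij}-1)c_{\alpha_{ij}}S_{\rho,ij}(n-1)}\right\}^{1/\alpha_{ij}}.
\]
For all large $n$,
\begin{align}
\Pr\Big\{|\hat\rho_{ij}-\rho_{ij}|\le C(n^{-1}\log\delta^{-1})^{(\alpha_{ij}-1)/\alpha_{ij}}\Big\}&\ge1-\delta,\label{mainrho}\\
\Pr\Big\{|\hat\Gamma_{ij}-\Gamma_{ij}|\le C(n^{-1/2}\log\delta^{-1})^{(\alpha_{ij}-1)/\alpha_{ij}}\Big\}&\ge1-2\delta.\label{mainG}
\end{align}
\end{thm}

\begin{remark}
Theorems \ref{th1} and \ref{th2} are the cases $m=K_n$ and $m=2$ of Proposition \ref{prop} in the Appendix.
Because only \eqref{psi} is used, they also hold for Winsorization, $\psi(x)=(-1)\vee(x\wedge1)$, and for hard truncation, $\psi(x)=x\one(|x|\le1)$.
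\end{remark}

For completeness, we also give the lower bounds, which are Theorems 2 and 4 of SKF.
Let $\Xi$ be the class of models that satisfy Assumption \ref{as1} with given tail indices and constants.
Define $\Xi_\rho$ in the same way, with Assumption \ref{as2} in place of Assumption \ref{as1}(c).

\begin{thm}[Lower bound]\label{th3}
Let $\alpha_{ij}<2$ and $n^c\le\delta^{-1}\le e^{n^{1/2}}$.
For all large $n$ and all measurable functions $\widetilde T$ and $\widetilde\rho$ of the data \eqref{obs},
\begin{align*}
\sup_{\Xi}\Pr\Big\{|\widetilde T-T_{ij}|\ge C^{-1}(n^{-1/2}\log\delta^{-1})^{(\alpha_{ij}-1)/\alpha_{ij}}\Big\}&\ge\delta,\\
\sup_{\Xi_\rho}\Pr\Big\{|\widetilde\rho-\rho_{ij}|\ge C^{-1}(n^{-1}\log\delta^{-1})^{(\alpha_{ij}-1)/\alpha_{ij}}\Big\}&\ge\delta.
\end{align*}
\end{thm}

\section{Application to large volatility matrices}\label{sec5}

The constants in our proof are uniform when the $\alpha_i$ lie in a fixed compact subset of $(1,\infty)$.
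Suppose that they do and that $n^c\le2p^3\le e^{n^{1/2}}$, and put $\alpha_*=2\wedge\min_i\alpha_i$.
Taking $\delta=1/(2p^3)$ in \eqref{mainG} and summing the failure probabilities gives
\[
\Pr\Big\{\max_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|>C(n^{-1/2}\log p)^{(\alpha_*-1)/\alpha_*}\Big\}\le p^{-1}.
\]
A maximum-norm bound of this form is what the POET analysis of \citet{fan2018} and SKF requires of the input matrix.

\section{Conclusion}\label{sec6}

We have reduced the concentration theorem for the ARP estimator to an exponential moment bound for one window and a deterministic summation.
The random volatility, the jumps, and the bias correction need no tail bounds of their own.
The argument does rely on bounded volatility, which keeps the centers bounded, and on serially independent noise.
We have not tried to relax these two conditions.

\appendix
\section{Appendix}

We use three textbook facts \citep[Chapters I and II]{js2003}.
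Square-integrable Brownian integrals and compensated Poisson integrals satisfy the It\^o isometry.
An integral of the first kind is orthogonal to one of the second kind, that is, their product is a martingale.
For a continuous martingale $M$ started at zero, $\exp(M-\langle M\rangle/2)$ is a supermartingale.

\subsection{Proof of Theorem \ref{th1}}

Fix $i$ and $j$, let $h$ stand for either of them, and write $K=K_n$, $\alpha=\alpha_{ij}$, and $\psi=\psi_\alpha$.
Take an integer $m$ and nonrandom weights $G_l$, $l\in\mathbb Z$, that vanish unless $1\le l\le m-1$ and satisfy
\begin{equation}\label{weights}
2\le m\le Cn^{1/2},\qquad |w_l|\le Cm^{-1/2},\quad\text{where } w_l=G_{l-1}-G_l .
\end{equation}
In particular, $G_l^2\le Cm$.
The index $k$ runs from $k_0$ to $n-m$, where $k_0$ is $0$ or $1$.
Summation by parts in the noise gives
\[
\xi_{h,k}:=\sum_{l=1}^{m-1}G_l\,\Delta_{k+l}Y_h=\int_0^1f_{h,k}\,dX_h+\bar\epsilon_{h,k},
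\]
where
\[
f_{h,k}=\sum_{l=1}^{m-1}G_l\one_{(\tau_{h,k+l},\,\tau_{h,k+l+1}]},
\qquad
\bar\epsilon_{h,k}=\sum_{l=1}^mw_l\,\epsilon_h(\tau_{h,k+l}).
\]

\begin{proposition}\label{prop}
Suppose that Assumption \ref{as1}(a), (b), (d), (e) and \eqref{weights} hold, that $\E|\xi^c_{h,k}|^{2\alpha_h}\le C$ for all $h$ and $k$, and that $n$ is large.
For $0<\theta\le C$ and $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{master}
\Big|\frac1\theta\sum_k\psi(\theta\xi_{i,k}\xi_{j,k})-\Gamma_{ij}\sum_lG_l^2-n_{ij}\eta_{ij}\sum_lw_l^2\Big|
\le C\,\frac{n\theta^{\alpha}+m\log(2/\delta)}{\theta}.
\end{equation}
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{prop}.}
Let $\E_k$ be the conditional expectation given all sampling times, $\FF_{\tau_k}$, and the noises up to time $\tau_k$.
Put $s=m/n$ and $q=\theta^\alpha+s$, and define
\begin{gather*}
V_k=\int_0^1f_{i,k}f_{j,k}\gamma_{ij}\,dt+\eta_{ij}\sum_{l=1}^mw_l^2\,\one(\tau_{i,k+l}=\tau_{j,k+l}),\\
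H_k=\psi(\theta\xi_{i,k}\xi_{j,k})-\theta V_k .
\end{gather*}
The first two steps prove the one-window bound
\begin{equation}\label{one}
\E_k\,e^{\pm H_k}\le1+Cq .
\end{equation}
They use exponents $a_h\in(1,\alpha_h]$ with $1/a_i+1/a_j=2/\alpha$.
If $1/\alpha_i+1/\alpha_j\ge1$, take $a_h=\alpha_h$.
Otherwise $\alpha=2$, and we take $a_h=\alpha_h(1/\alpha_i+1/\alpha_j)$.

\medskip\noindent\emph{Step 1: the parts of one window.}
Fix $k$ and drop it from $f_{h,k}$ and $\bar\epsilon_{h,k}$.
The function $f_h$ is supported in the window $(\tau_k,\tau_{k+m}]$, whose length is at most $Cs$.
Hence $\int f_h^2\le Cm^2/n\le C$ and $\int|f_h|\le Cs^{1/2}$.

Let $\Omega_k$ be the event that, for $h=i$ or $h=j$, $X_h$ has a jump of absolute size above $u_h$ in the window.
By Assumption \ref{as1}(e), $\E_k\one_{\Omega_k}\le Cs$.
Outside $\Omega_k$, $\xi_{h,k}$ equals $\xi_h'=D_h+M_h+\bar\epsilon_h+B_h$, where
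\begin{gather*}
D_h=\int f_h(t)\Big\{\mu_h(t)-\int_{u_h<|x|\le1}x\,I_h(dx)\Big\}dt,\\
M_h=\int f_h(t)\{\boldsymbol\sigma^\top(t)\,d\mathbf W_t\}_h,
\qquad
B_h=\iint_{|x|\le u_h}f_h(t)\,x\,\widetilde N_h(dx,dt).
\end{gather*}
These parts satisfy
\begin{equation}\label{sizes}
|D_h|\le Cs^{1/2},\quad
\E_k|M_h|^{2a_h}\le C,\quad
\E_k|\bar\epsilon_h|^{2a_h}\le C,\quad
\E_kB_h^2\le Cs^{1-1/a_h}.
\end{equation}
The first bound holds because the expression in braces in $D_h$ is bounded.
The second holds because $M_h$ has bounded quadratic variation, so that $\E_ke^{\pm M_h}\le C$.
For the third, the conditional law of $\bar\epsilon_h$ is its unconditional law, and both $\xi^c_{h,k}$ and $\int f_h\,dX_h^c=M_h+O(1)$ are bounded in $L^{2a_h}$; their difference is $\bar\epsilon_h$.
For the fourth, the isometry, Assumption \ref{as1}(e), and $m\le Cn^{1/2}$ give
\[
\E_kB_h^2\le C\Big(\frac m{\sqrt n}\Big)^2\Big(\frac1{\sqrt n}\Big)^{1-1/a_h}\le C\Big(\frac mn\Big)^{1-1/a_h}.
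\]
Since $\E\bar\epsilon_h^{\,2}=\eta_{hh}\sum_lw_l^2$, we also get $|\eta_{ij}|\sum_lw_l^2\le C$, and therefore $|V_k|\le C$.

\medskip\noindent\emph{Step 2: the exponential moment.}
Let $z=\theta\xi_i'\xi_j'$.
Because $H_k$ is bounded, $e^{\pm H_k}\le e^{\pm\{\psi(z)-\theta V_k\}}+C\one_{\Omega_k}$.
Using $e^y\le1+y+Cy^2$ for bounded $y$, and then \eqref{psi}, we obtain
\begin{equation}\label{taylor}
e^{\pm H_k}\le1\pm(z-\theta V_k)+C(|z|\wedge|z|^\alpha)+C(\theta^2+\one_{\Omega_k}).
\end{equation}
The last term has conditional mean at most $Cq$.

For the linear term, expand $\xi_i'\xi_j'$.
The isometry and Assumption \ref{as1}(d) give $\E_k(M_iM_j+\bar\epsilon_i\bar\epsilon_j)=\E_kV_k$.
Products of two different types among $M$, $\bar\epsilon$, and $B$ have conditional mean zero.
By \eqref{sizes} and the Cauchy--Schwarz inequality, products containing a $D$ contribute $O(s^{1/2})$, and $B_iB_j$ contributes $O(s^{1-1/\alpha})$.
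As $\alpha\le2$,
\[
|\E_k(z-\theta V_k)|\le C\theta s^{1-1/\alpha}\le Cq^{1/\alpha}q^{1-1/\alpha}=Cq .
\]

For the remaining term, write $z=x_ix_j$ with $x_h=\theta^{\alpha/(2a_h)}\xi_h'$.
We have the pointwise inequality
\begin{equation}\label{young}
|x_ix_j|\wedge|x_ix_j|^\alpha\le\max_h\big(x_h^2\wedge|x_h|^{2a_h}\big).
\end{equation}
Indeed, if $|x_i|,|x_j|\le1$, the right side is the maximum of $|x_i|^{2a_i}$ and $|x_j|^{2a_j}$, and $|x_ix_j|^\alpha$ is a weighted geometric mean of these two numbers.
Otherwise the right side is $\max_hx_h^2\ge|x_ix_j|$.
Now $|\xi_h'|\le2\max(|B_h|,|D_h+M_h+\bar\epsilon_h|)$.
We use the power $2$ when the first entry is the larger one and the power $2a_h$ otherwise.
By \eqref{sizes},
\begin{align*}
\E_k\big(x_h^2\wedge|x_h|^{2a_h}\big)
&\le C\theta^{\alpha/a_h}\E_kB_h^2+C\theta^\alpha\E_k|D_h+M_h+\bar\epsilon_h|^{2a_h}\\
&\le Cq^{1/a_h}q^{1-1/a_h}+Cq\le Cq .
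\end{align*}
Taking $\E_k$ in \eqref{taylor} now proves \eqref{one}.

\medskip\noindent\emph{Step 3: summing the windows.}
For $0\le r<m$, let $\Lambda_r$ be the sum of the $H_k$ with $k\equiv r\pmod m$.
It has at most $n/m$ terms, and $H_k$ is known at time $\tau_{k+m}$.
Successive conditioning and \eqref{one} give $\E e^{\pm\Lambda_r}\le e^{Cnq/m}$.
By convexity,
\[
\E\exp\Big(\pm\frac1m\sum_kH_k\Big)\le\frac1m\sum_{r=0}^{m-1}\E e^{\pm\Lambda_r}\le e^{Cnq/m}.
\]
By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{chernoff}
\Big|\sum_kH_k\Big|\le Cnq+m\log(2/\delta)\le C\{n\theta^\alpha+m\log(2/\delta)\}.
\end{equation}

\medskip\noindent\emph{Step 4: summing the centers.}
For $t\in(\tau_{r-1},\tau_r]$, the value $f_{h,k}(t)$ is $G_{r-k-1}$ or $G_{r-k}$.
By \eqref{weights}, $f_{i,k}(t)f_{j,k}(t)$ is thus $G_{r-k}^2+O(1)$ when $1\le r-k\le m$, and it is zero otherwise.
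Consequently, $\sum_kf_{i,k}(t)f_{j,k}(t)-\sum_lG_l^2$ is $O(m)$ when $m<r\le n-m$.
For the other values of $r$, which cover a time of length $O(m/n)$, it is $O(m^2)$.
Its $L^1$ norm is therefore $O(m+m^3/n)=O(m)$.
Moreover, $\sum_k\one(\tau_{i,k+l}=\tau_{j,k+l})$ is within $m$ of $n_{ij}$ for $1\le l\le m$.
Since $\gamma_{ij}$ and $\eta_{ij}\sum_lw_l^2$ are bounded,
\begin{equation}\label{centers}
\sum_kV_k=\Gamma_{ij}\sum_lG_l^2+n_{ij}\eta_{ij}\sum_lw_l^2+O(m)\quad\text{a.s.}
\end{equation}
Divide \eqref{chernoff} by $\theta$, insert \eqref{centers}, and use $m\le Cm/\theta$ to get \eqref{master}.
\pfend

\medskip\noindent\textbf{Proof of Theorem \ref{th1}.}
Take $m=K$, $k_0=1$, and $G_l=\{(n-K)/(\phi K)\}^{1/2}g(l/K)$ for $0\le l\le K$.
Then \eqref{weights} holds because $g$ is Lipschitz, and
\[
\xi_{i,k}\xi_{j,k}=Q_{ij}(\tau_k),\qquad
\sum_lG_l^2=n-K,\qquad
\sum_lw_l^2=\frac{(n-K)\zeta}{\phi K}.
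\]
The moment hypothesis of Proposition \ref{prop} is Assumption \ref{as1}(c).
For $\theta=\theta_{ij}$, the range of $\delta$ gives $\theta^\alpha\asymp n^{-1/2}\log\delta^{-1}\le1$.
The left side of \eqref{master} is $(n-K)|\hat T_{ij}-T_{ij}|$, and the right side is at most $Cn\theta^{\alpha-1}$.
This is \eqref{mainT}.
\pfend

\subsection{Proof of Theorem \ref{th2}}

Take $m=2$, $k_0=0$, and $G_1=2^{-1/2}$.
Then
\[
\xi_{i,k}\xi_{j,k}=Q_{\rho,ij}(\tau_{k+1}),\qquad\sum_lG_l^2=\frac12,\qquad\sum_lw_l^2=1,
\]
and the moment hypothesis is Assumption \ref{as2}.
For $\theta=\theta_{\rho,ij}$, we have $\theta^\alpha\asymp n^{-1}\log\delta^{-1}\le1$.
Multiply \eqref{master} by $\zeta/(\phi K)\le C/n$.
Since $|\Gamma_{ij}|\le C$, with probability at least $1-\delta$,
\[
|\hat\rho_{ij}-\rho_{ij}|\le C\theta^{\alpha-1}+C/n\le C\theta^{\alpha-1}.
\]
This is \eqref{mainrho}, and combining it with \eqref{mainT} gives \eqref{mainG}.
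\pfend

\subsection{Proof of Theorem \ref{th3}}

As in \citet{devroye2016} and SKF, we use a rare large value that the sample may miss.
Let $m$ and $G_l$ be as in the proof of Theorem \ref{th1} for the first claim, and as in the proof of Theorem \ref{th2} for the second.
Take $X\equiv0$ and $\tau_{h,k}=\tau_k=k/n$, and put $\lambda=\log\{1/(2\delta)\}/(2n)$.
Then $0<\lambda\le1/2$ and $m\lambda\le C$.

In the first model there is no noise, so the data vanish and $T_{ij}=\rho_{ij}=0$.
In the second, only assets $i$ and $j$ have noise, given by
\[
\epsilon_h(\tau_k)=\kappa\,m^{1/2}(m\lambda)^{-1/(2\alpha_h)}b_k .
\]
Here $\kappa>0$ is a constant, and the $b_k\in\{0,\pm1\}$ are i.i.d.\ and symmetric with $\Pr(b_k\ne0)=\lambda$.
By \eqref{weights}, $|\xi_{h,k}|\le C\kappa(m\lambda)^{-1/(2\alpha_h)}R$, where $R$ is binomial with parameters $m$ and $\lambda$.
Since
\[
\E R^{2\alpha_h}\le C\,\E(2^R-1)=C\{(1+\lambda)^m-1\}\le Cm\lambda,
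\]
the second model lies in the required class when $\kappa$ is small.

The Cauchy--Schwarz inequality gives $\phi\le K\zeta$.
Hence, in the second model,
\[
T_{ij}=\rho_{ij}=\frac{n\zeta}{\phi K}\,\kappa^2(m\lambda)^{1-1/\alpha}=:d\ge C^{-1}\Big(\frac mn\log\delta^{-1}\Big)^{1-1/\alpha}.
\]
In this model the data vanish with probability $(1-\lambda)^n\ge e^{-2n\lambda}=2\delta$.
The value of any estimator at zero data is at distance at least $d/2$ from $0$ or from $d$.
In one of the two models, its error is therefore at least $d/2$ with probability at least $2\delta$.
\pfend

\end{document}
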